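\documentclass{IEEEtran}

\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{prob}{Problem}

\newcommand{\bmat}{\left[\begin{matrix}}
\newcommand{\emat}{\end{matrix}\right]}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Zbb}{\mathbb Z}
\newcommand{\Nbb}{\mathbb N}
\newcommand{\Ascr}{\mathscr A}
\newcommand{\Bscr}{\mathscr B}
\newcommand{\Dscr}{\mathscr D}
\newcommand{\Kscr}{\mathscr K}
\newcommand{\Qscr}{\mathscr Q}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\range}{\mathrm{Range}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\sign}{\mathrm{sign}}

\begin{document}

\title{On the Existence of Nonlinear Filters That Match a Prescribed State Density under a Regular Prior Process}
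\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu and Baggio proved that every feasible positive definite state covariance of a reachable filter bank can be generated from a noise with a prescribed bounded and coercive spectrum, by a linear filter whose only memory is the state of the bank. We prove the counterpart for entire probability distributions. Given any feasible state density, and any stationary noise that has a conditional density given its past, there is a time-invariant monotone filter with the same memory which admits a causal stationary solution having exactly that state density. No smoothness, moment, or mixing condition is required. The compactness needed in the proof comes from reachability. Under further positivity and ergodicity assumptions, time averages reproduce the density from every initial state. For two classes of contractive Markov noises, the filter is unique and is the limit of an explicit iteration. Existence can fail when the state law has no density.
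\end{abstract}

\section{Introduction}

The subject of this paper is the realization of a stationary process from partial statistics, under a constraint on the memory of the model. The second-order theory began with Kalman's rational covariance extension problem \cite{Kalman}. Georgiou \cite{Gthesis} showed that a finite covariance sequence can be matched by an ARMA model whose moving-average part is chosen freely, and uniqueness in the scalar case was proved in \cite{BLGM-95}. Byrnes, Georgiou, and Lindquist \cite{BGL-00} replaced the covariance sequence by the state covariance of a filter bank, and in \cite{GL-03} the moving-average part became a general \emph{prior}. The multivariate problem with a matrix prior was formulated by Ferrante, Pavon, and Zorzi \cite{FPZ-10}. Zhu and Baggio \cite{ZB-19} proved, by degree theory, that it is solvable for every bounded and coercive prior. Well-posedness for special priors is studied in \cite{Zhu-18,Zhu-20}.

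In the time domain, the theorem of \cite{ZB-19} says that a noise of any prescribed color can be turned, by a linear feedback from the state of the bank, into a signal with any feasible state covariance. Thus the data and the driving noise can be specified independently of each other. A covariance, however, says nothing about skewness, tails, or nonlinear dependence. We ask whether the same freedom is available when the datum is the whole \emph{distribution} of the state and the prior is the whole \emph{law} of the noise. For a bank of delays, the question is whether a given joint density of $p+1$ consecutive samples can be produced by a model
\begin{equation}\label{narma}
y(t)=f\big(y(t-p),\dots,y(t-1),e(t)\big),
\end{equation}
in which $e$ is a prescribed stationary process and $f$ is increasing in $e(t)$. For white $e$, this is the classical construction of Rosenblatt \cite{Rosenblatt}. For colored $e$, the noise is dependent on the past outputs, and this dependence is itself determined by the unknown $f$.

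Our main result, Theorem~\ref{thm_exist}, answers the question affirmatively for every real reachable filter bank and any number of channels. Besides an obviously necessary feasibility condition, we assume only that the state law has a density and that $e(t)$ has a conditional density given its past. Heavy tails, discontinuous densities, and long memory are allowed. The filter is a Borel map, and the solution is a stationary process, defined jointly with $e$, that does not anticipate $e$. On Gaussian laws the construction gives back the theorem of \cite{ZB-19} for real data. We also prove a stability result under positivity and ergodicity assumptions (Theorem~\ref{thm_stable}), and uniqueness with a convergent algorithm for two classes of Markov priors (Theorem~\ref{thm_unique}). Theorem~\ref{thm_singular} shows that the assumption of a state density cannot be dropped, although it is superfluous for white noise.

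Several lines of work are related. Kieffer \cite{Kieffer} and Alpern and Prasad \cite{AP-89} code a stationary process into one with a prescribed finite-dimensional marginal, but their codes need not be causal or recursive. Bladt and McNeil \cite{BM-22} extend a marginal by an infinite sequence of partial copulas, which resembles choosing Schur parameters and does not bound the memory. The copula ARMA models of \cite[Sec.~3.14]{Joe} and \cite{PJ-26} retain a prescribed one-dimensional marginal. Pappert \cite{Pappert} studies scalar models of the form (\ref{narma}) with a moving-average input. He observes that this input changes both the marginal and the copula of consecutive samples, and he corrects the former by a static transformation. The closest existence theorem that we know is due to Lacker, Shkolnikov, and Zhang \cite{LSZ-20}. Using Schauder's theorem, they construct a stationary scalar It\^o process with a given one-time marginal whose coefficients are modulated by a second diffusion, under smoothness, ellipticity, and dissipativity conditions.

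Our proof also ends with a fixed-point theorem. The obstacle, pointed out in \cite{LSZ-20} as well, is that conditioning is not continuous under weak convergence, so that compactness in a strong topology is needed. No elliptic estimate is available here. We show instead that each application of the fixed-point map yields $L^1$ equicontinuity along the input directions, and transports through the dynamics the equicontinuity gained earlier. By reachability, every direction is covered after finitely many steps.

The paper is organized as follows. Section~\ref{SecProb} formulates the problem. Section~\ref{SecExist} contains the existence proof and two special cases. Section~\ref{SecStable} treats stability and uniqueness, and Section~\ref{SecSingular} gives the counterexample. Some open questions are collected at the end.

\subsection*{List of symbols}

\begin{itemize}
\item $\Pbb$ and $\E$, probability and expectation. Stationarity is always meant in the strict sense.
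\item $\Dscr_k$, the probability densities on $\Rbb^k$, with the $L^1$ norm $\|\cdot\|$. A density is identified with its measure.
\item $e_{<t}$, $e_{\geq t}$, etc., the past and future of a sequence $e$. We abbreviate $e^-:=e_{<0}$ and $e^+:=e_{\geq0}$.
\item $\sat_L(a):=\max\{-L,\min\{a,L\}\}$, saturation at level $L$.
\item $(\cdot)^*$, conjugate transpose.
\end{itemize}

\section{A non-Gaussian realization problem}\label{SecProb}

We work with the filter bank
\begin{equation}\label{bank}
x(t+1)=Ax(t)+By(t),
\end{equation}
with transfer function $G(z)=(zI-A)^{-1}B$. The matrix $A\in\Rbb^{n\times n}$ is Schur stable, $B\in\Rbb^{n\times m}$ has rank $m$, and $(A,B)$ is reachable. We set $d:=n-m$ and exclude the static case $d=0$. Choose coordinates in which
\[
A=\bmat A_1\\A_2\emat,\qquad B=\bmat 0\\I_m\emat,\qquad A_1=\bmat F&H\emat,
\]
with $F\in\Rbb^{d\times d}$. Writing $x(t+1)=(s(t),v(t))\in\Rbb^d\times\Rbb^m$, we have $s(t)=A_1x(t)$ and $v(t)=A_2x(t)+y(t)$. Hence
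\begin{equation}\label{reduced}
s(t+1)=Fs(t)+Hv(t).
\end{equation}
The pair $(F,H)$ is reachable, because a left eigenvector $w$ of $F$ annihilating $H$ would give a left eigenvector $(w,0)$ of $A$ annihilating $B$. Conversely, each stationary solution of (\ref{reduced}) is the steady state of (\ref{bank}) for the stationary input $y(t)=v(t)-A_2x(t)$.

The datum of our problem is a probability measure $\mu$ on $\Rbb^n$. We call it \emph{feasible} if, for $(s,v)\sim\mu$,
\begin{equation}\label{feasible}
s\ \text{ and }\ Fs+Hv\ \text{ have the same law }\nu.
\end{equation}
By (\ref{reduced}), every steady-state law is feasible. For a Gaussian law with zero mean and covariance $\Sigma$, (\ref{feasible}) says that the upper left $d\times d$ block of $\Sigma-A\Sigma A^*$ vanishes. This is Georgiou's characterization of state covariances \cite{Georgiou-02}.

A \emph{prior} is the law $P$ of a stationary $\Rbb^m$-valued process $e$. We call it \emph{regular} if the conditional law of $e(0)$ given $e^-$ almost surely has a density. A Gaussian process with spectral density $\Psi$ is regular exactly when $\log\det\Psi$ is integrable. Other examples are Markov chains with a transition density, and sums of an arbitrary stationary process and an independent i.i.d.\ sequence with a density.

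In \cite{FPZ-10,ZB-19} one seeks a spectrum $\Phi=W^{-1}\Psi W^{-*}$, where $W=zCG$ is minimum phase and $CB$ is lower triangular with a positive diagonal. This means that $e(t)=Cx(t+1)$ has spectrum $\Psi$. Equivalently,
\begin{equation}\label{linear}
v(t)=Ks(t)+Le(t),\qquad L=(CB)^{-1},
\end{equation}
for a suitable $K$. The nonlinear counterpart of $L$ is an \emph{increasing triangular} map. This is a Borel map $T=(T_1,\dots,T_m)$ on $\Rbb^m$ such that $T_i(a)$ depends only on $a_1,\dots,a_i$ and is nondecreasing in $a_i$. As with quantile functions, the values $\pm\infty$ are allowed; they will occur with probability zero.

\begin{prob}\label{problem}
Given $\mu$ and $P$, find a Borel map $f(s,a)$, increasing triangular in $a$, and a stationary process $(x(t),e(t))_{t\in\Zbb}$ such that
\begin{enumerate}[(i)]
\item equation (\ref{reduced}) holds and $v(t)=f(s(t),e(t))$ almost surely;
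\item $e$ has law $P$ and $x(t)$ has law $\mu$;
\item $x_{\leq t}$ and $e_{\geq t}$ are conditionally independent given $e_{<t}$.
\end{enumerate}
\end{prob}

Condition (iii) expresses causality: the state contains no information about the future noise beyond what the past noise provides. This is the usual notion of stationary solution for a recursion with colored noise, cf.~\cite{Hairer}. It does not require $x(t)$ to be a function of $e_{<t}$.

\section{Existence of a solution}\label{SecExist}

\subsection{Triangular maps and compactness}

For $r,g\in\Dscr_m$ there is an increasing triangular map $T_{r,g}$ that carries $r$ to $g$, called the Knothe--Rosenblatt map. It is unique $r$-a.e., and $T_{g,r}\circ T_{r,g}$ is the identity $r$-a.e.\ \cite{Rosenblatt,BKM-05}. Its $i$-th component is the conditional distribution function of the $i$-th coordinate under $r$, given the preceding ones, followed by the corresponding conditional quantile function under $g$. In particular, it can be taken jointly Borel in any parameter on which $r$ and $g$ depend in a Borel way.

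We factor a joint density as $p(a,b)=\bar p(a)\,p_a(b)$, where $\bar p$ is the marginal and $p_a$ is the conditional density. Where the latter is undefined, we let it be some fixed density. Comparing $q$ with $\bar p(a)q_a(b)$ gives
\begin{equation}\label{fibre}
\Big|\,\|p-q\|-\int\bar p(a)\|p_a-q_a\|\,da\,\Big|\leq\|\bar p-\bar q\|\leq\|p-q\|.
\end{equation}
Thus $p^j\to p$ in $L^1$ if and only if $\bar p^j\to\bar p$ in $L^1$ and $\|p^j_a-p_a\|\to0$ in $\bar p$-measure.

Two classical theorems will be used.
\begin{itemize}
\item Kolmogorov--Riesz \cite{HH-10}. A subset of $\Dscr_k$ is relatively compact if and only if it is tight and $\|p(\cdot+h)-p\|\to0$ as $h\to0$, uniformly over its elements $p$.
\item Schauder--Tychonoff \cite[Thm.~5.28]{Rudin}. A continuous map of a nonempty compact convex subset of a locally convex space into itself has a fixed point.
\end{itemize}

For $p\in\Dscr_{m+k}$ and $g\in\Dscr_m$, let $\Theta(p,g)$ be the law of $(T_{\bar p,g}(a),b)$ when $(a,b)\sim p$. Its density is
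\[
\Theta(p,g)(v,b)=g(v)\,p_{c(v)}(b),\qquad c:=T_{g,\bar p}.
\]
The next lemma is a variant of the continuity results for triangular maps in \cite{BKM-05}.

\begin{lemma}\label{lem_theta}
The map $\Theta\colon\Dscr_{m+k}\times\Dscr_m\to\Dscr_{m+k}$ is continuous.
\end{lemma}
\begin{proof}
First let $m=1$. Suppose that $(p^j,g^j)\to(p,g)$, and put $c^j:=T_{g^j,\bar p^j}$. The distribution functions converge uniformly. Hence $c^j(v)\to c(v)$ whenever $\int_{-\infty}^vg$ lies in $(0,1)$ and is a continuity point of the quantile function of $\bar p$. This holds for $g$-a.e.\ $v$.

Given $\epsilon>0$, choose a bounded continuous $\phi\colon\Rbb\to L^1(\Rbb^k)$ with $\|p-\bar p\,\phi\|<\epsilon$. Since $c^j$ carries $g^j$ to $\bar p^j$,
\[
\|\Theta(p^j,g^j)-g^j\,(\phi\circ c^j)\|=\|p^j-\bar p^j\phi\|\to\|p-\bar p\,\phi\|,
\]
and the same identity holds without the index $j$. By dominated convergence, $g^j\,(\phi\circ c^j)\to g\,(\phi\circ c)$ in $L^1$. Therefore $\limsup_j\|\Theta(p^j,g^j)-\Theta(p,g)\|\leq2\epsilon$.

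For general $m$, put $v:=T_{\bar p,g}(a)$, and let $p^{(i)}$ be the law of $(v_1,\dots,v_i,a_{i+1},\dots,a_m,b)$. Then $p^{(0)}=p$ and $p^{(m)}=\Theta(p,g)$. The first $i-1$ coordinates have the same law under $p^{(i-1)}$, $p^{(i)}$, and $g$. Conditionally on them, $p^{(i)}$ is obtained by applying the one-dimensional $\Theta$ to the conditional density of $p^{(i-1)}$ and the conditional density of $v_i$ under $g$. By the criterion following (\ref{fibre}) and induction on $i$, each $p^{(i)}$ is continuous in $(p,g)$.
\end{proof}

\subsection{Proof of existence}\label{subsec_proof}

In this subsection $P$ is regular, and $\mu(s,v)=\nu(s)\mu_s(v)$ is a feasible density.

Call a pair $(s,e)$ \emph{admissible} if $s\sim\nu$, $e\sim P$, and $s$ is conditionally independent of $e^+$ given $e^-$. The last requirement is equivalent to
\begin{equation}\label{admissible}
\E\big\{\psi(s,e^-)\,[\phi(e^+)-\hat\phi(e^-)]\big\}=0
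\end{equation}
for all bounded continuous $\psi$ and $\phi$. Here $\hat\phi(e^-):=\E\{\phi(e^+)\,|\,e^-\}$ is determined by $P$. Let $\Kscr$ be the set of laws $\pi$ of $(s,e^+)$ that come from admissible pairs.

By regularity and stationarity, the block $(e(0),\dots,e(l-1))$ has a conditional density $\kappa^l$ given $e^-$, which we regard as a random element of $\Dscr_{ml}$. For an admissible pair, it is also the conditional density given $(s,e^-)$. Consequently $(s,e(0),\dots,e(l-1))$ has a density $\pi^l$, with
\begin{equation}\label{mixture}
\pi^l(s,\cdot)=\nu(s)\,\pi^l_s,\qquad \pi^l_s=\E\{\kappa^l\,|\,s\}.
\end{equation}
We identify $\pi$ with the element $(\pi^l)_{l\geq1}$ of the Fr\'echet space $\prod_{l\geq1}L^1(\Rbb^{d+ml})$.

\begin{lemma}\label{lem_K}
The set $\Kscr$ is nonempty, convex, and closed. For each $l\geq1$ and $\epsilon>0$, there is a compact set $\Qscr\subset\Dscr_{ml}$ such that
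\[
\nu\{s:\pi^l_s\notin\Qscr\}\leq\epsilon\quad\text{for all }\pi\in\Kscr.
\]
\end{lemma}
\begin{proof}
An independent pair is admissible, and (\ref{admissible}) is linear in the joint law. So $\Kscr$ is nonempty and convex. Given a convergent sequence in $\Kscr$, the laws of the corresponding pairs $(s,e)$ have fixed marginals. They are therefore tight, and a subsequence converges weakly. Identity (\ref{admissible}) passes to the limit, because $\hat\phi$ can be approximated in $L^1(P)$ by bounded continuous functions and the law of $e$ is always $P$. The limit pair is thus admissible, and its finite-dimensional densities are the given $L^1$ limits. Hence $\Kscr$ is closed.

For each $j\geq1$, choose a function $\kappa_j$ of $e^-$ with finitely many values in $L^1(\Rbb^{ml})$ such that $\E\|\kappa^l-\kappa_j\|\leq\epsilon4^{-j}$. The convex hull $C_j$ of these values is compact and contains $\E\{\kappa_j\,|\,s\}$. By (\ref{mixture}) and Markov's inequality, $\mathrm{dist}(\pi^l_s,C_j)\leq2^{-j}$ outside a set of $\nu$-measure at most $\epsilon2^{-j}$. The set
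\[
\Qscr:=\{r\in\Dscr_{ml}:\mathrm{dist}(r,C_j)\leq2^{-j}\text{ for all }j\}
\]
is closed and totally bounded, and it does not depend on $\pi$.
\end{proof}

For $\pi\in\Kscr$ define
\begin{equation}\label{f_pi}
f_\pi(s,\cdot):=T_{\pi^1_s,\mu_s},\qquad c_\pi(s,\cdot):=T_{\mu_s,\pi^1_s}.
\end{equation}
If $(s,e^+)\sim\pi$ and $v:=f_\pi(s,e(0))$, then $(s,v)\sim\mu$ and $e(0)=c_\pi(s,v)$ almost surely. We set
\[
\Tcal\pi:=\text{the law of }\big(Fs+Hv,\,e(1),e(2),\dots\big).
\]
Iterating $\Tcal$ produces a time-varying filter that matches $\mu$ at each instant. What has to be found is a time-invariant one.

\begin{lemma}\label{lem_T}
The map $\Tcal$ sends $\Kscr$ continuously into itself. Its fixed points are exactly the laws of $(s(0),e^+)$ in solutions of Problem~\ref{problem}. The filter of such a solution agrees $\pi^1$-a.e.\ with $f_\pi$.
\end{lemma}
\begin{proof}
By (\ref{feasible}), $Fs+Hv\sim\nu$. This vector is a function of $(s,e(0))$, and $s$ is conditionally independent of $e_{\geq1}$ given $e_{\leq0}$. So it forms an admissible pair with the shifted noise, and $\Tcal\pi\in\Kscr$. The density of $(s,v,e(1),\dots,e(l))$ is
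\begin{equation}\label{hat_pi}
\hat\pi^l(s,\cdot)=\nu(s)\,\Theta(\pi^{l+1}_s,\mu_s),
\end{equation}
and it is continuous in $\pi$ by Lemma~\ref{lem_theta} and (\ref{fibre}). Now $(\Tcal\pi)^l$ is the image of $\hat\pi^l$ under the linear surjection
\begin{equation}\label{projection}
(s,v,b)\mapsto(Fs+Hv,b).
\end{equation}
Taking images does not increase $L^1$ distances, so $\Tcal$ is continuous.

Consider a solution of Problem~\ref{problem}. The law $\pi$ of $(s(0),e^+)$ lies in $\Kscr$ by (ii) and (iii). For $\nu$-a.e.\ $s$, the increasing triangular map $f(s,\cdot)$ carries $\pi^1_s$ to $\mu_s$, so $f=f_\pi$ holds $\pi^1$-a.e. Stationarity then gives $\Tcal\pi=\pi$.

Conversely, let $\Tcal\pi=\pi$. Then $\pi$ is invariant under
\begin{equation}\label{tau}
\tau\colon(s,e^+)\mapsto\big(Fs+Hf_\pi(s,e(0)),\,e_{\geq1}\big).
\end{equation}
Start the recursion in (i), with $f=f_\pi$, from an admissible pair $(s(0),e)$ that induces $\pi$. The process $(s(t),v(t),e(t))_{t\geq0}$ is stationary, and its two-sided stationary extension satisfies (i) and (ii).

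To check (iii), let $\psi$ be a function, bounded by one, of finitely many of the variables $x_{\leq0}$ and $e^-$. Let $\phi$ be bounded, and put $\hat\phi_M:=\E\{\phi(e^+)\,|\,e(-M),\dots,e(-1)\}$. By stationarity, $\E\{\psi\,(\phi-\hat\phi_M)\}$ can be evaluated in the one-sided construction after a shift by a large time $t$. There the shifted $\psi$ is a function of $(s(0),e_{<t})$, and $s(0)$ is conditionally independent of $e_{\geq t}$ given $e_{<t}$. Therefore
\[
|\E\{\psi\,(\phi-\hat\phi_M)\}|\leq\E|\hat\phi-\hat\phi_M|.
\]
As $M\to\infty$, martingale convergence gives $\E\{\psi\,(\phi-\hat\phi)\}=0$, which is (iii).
\end{proof}

We next look for a compact invariant subset of $\Kscr$. Say that $\Ascr\subset\Kscr$ is \emph{equicontinuous along} a subspace $V\subset\Rbb^d$ if, for every $l$,
\[
\sup_{\pi\in\Ascr}\|\pi^l(\cdot+h,\cdot)-\pi^l\|\to0\quad\text{as }h\to0,\ h\in V.
\]
The following lemma is the main step of the proof.

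\begin{lemma}\label{lem_gain}
If $\Ascr\subset\Kscr$ is equicontinuous along $V$, then $\Tcal\Ascr$ is equicontinuous along $FV+\range\,H$.
\end{lemma}
\begin{proof}
Fix $l$ and $\epsilon>0$. For $\pi\in\Ascr$ write $\xi(s):=(\pi^{l+1}_s,\mu_s)$, and give $\Dscr_{m(l+1)}\times\Dscr_m$ the sum of the two $L^1$ distances. The law of $\mu_s$ under $\nu$ is tight, as $\Dscr_m$ is complete and separable. Together with Lemma~\ref{lem_K}, this provides a compact subset $\Qscr$ of the product, independent of $\pi$, such that $\nu\{s:\xi(s)\notin\Qscr\}\leq\epsilon$.

We first translate the density (\ref{hat_pi}) in the variable $v$ by $w\in\Rbb^m$. It changes in $L^1$ by at most
\begin{equation}\label{shift_v}
2\epsilon+\sup_{\theta\in\Theta(\Qscr)}\|\theta(\cdot+w,\cdot)-\theta\|.
\end{equation}
The set $\Theta(\Qscr)$ is compact by Lemma~\ref{lem_theta}, so the supremum tends to zero with $w$.

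Next we translate in the variable $s$ by $h\in V$. The quantity
\[
\eta:=\sup_{\pi\in\Ascr}\|\pi^{l+1}(\cdot+h,\cdot)-\pi^{l+1}\|+\|\mu(\cdot+h,\cdot)-\mu\|
\]
tends to zero with $h$. By (\ref{fibre}), we have $\|\nu(\cdot+h)-\nu\|\leq\eta$ and
\[
\int\nu(s)\,\|\xi(s+h)-\xi(s)\|\,ds\leq2\eta.
\]
Since $\Theta$ is uniformly continuous on $\Qscr$, there is $\delta>0$ such that points of $\Qscr$ within distance $\delta$ have images within distance $\epsilon$. The three sets
\[
\{\xi(s)\notin\Qscr\},\quad\{\xi(s+h)\notin\Qscr\},\quad\{\|\xi(s+h)-\xi(s)\|>\delta\}
\]
have $\nu$-measure at most $\epsilon$, $\epsilon+\eta$, and $2\eta/\delta$, respectively. The distance between $\Theta(\xi(s+h))$ and $\Theta(\xi(s))$ is at most $2$ on their union and at most $\epsilon$ elsewhere. Another use of (\ref{fibre}) gives
\begin{equation}\label{shift_s}
\|\hat\pi^l(\cdot+h,\cdot)-\hat\pi^l\|\leq5\epsilon+(3+4/\delta)\,\eta.
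\end{equation}

Since $\epsilon$ is arbitrary, (\ref{shift_v}) and (\ref{shift_s}) show that the effect on $\hat\pi^l$ of a translation by $(h,w)\in V\times\Rbb^m$ tends to zero with $(h,w)$, uniformly in $\pi\in\Ascr$. The map (\ref{projection}) turns this translation into a translation of $(\Tcal\pi)^l$ by $Fh+Hw$, without increasing the distance. Finally, $(h,w)\mapsto Fh+Hw$ maps $V\times\Rbb^m$ onto $FV+\range\,H$ and has a linear right inverse. The claim follows.
\end{proof}

\begin{thm}\label{thm_exist}
Let $(A,B)$ be as in Section~\ref{SecProb}, let $P$ be a regular prior, and let $\mu$ be a probability density on $\Rbb^n$. Then Problem~\ref{problem} has a solution if and only if $\mu$ is feasible. In every solution, the noise is recovered as
\[
e(t)=c(x(t+1))\quad\text{almost surely},
\]
where $c(s,v)$ is Borel and increasing triangular in $v$.
\end{thm}
\begin{proof}
Necessity was noted after (\ref{feasible}). Suppose that $\mu$ is feasible. Put $\Kscr_0:=\Kscr$, and let $\Kscr_{j+1}$ be the closed convex hull of $\Tcal\Kscr_j$. By Lemmas~\ref{lem_K} and~\ref{lem_T} and induction, these sets are nonempty and satisfy
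\[
\Tcal\Kscr_j\subset\Kscr_{j+1}\subset\Kscr_j.
\]
The set $\Kscr_0$ is equicontinuous along $\{0\}$, and equicontinuity is inherited by closed convex hulls. By Lemma~\ref{lem_gain}, $\Kscr_j$ is therefore equicontinuous along
\[
\range\bmat H&FH&\cdots&F^{j-1}H\emat.
\]
For $j=d$ this subspace is $\Rbb^d$, by reachability.

Fix $l$. The densities $\pi^l$ with $\pi\in\Kscr_d$ are thus equicontinuous under all translations of $s$. They are equicontinuous under translations of the noise block by Lemma~\ref{lem_K}, exactly as in (\ref{shift_v}). They are tight, because the laws of $s$ and of the block are fixed. By the Kolmogorov--Riesz theorem they form a relatively compact set. Hence $\Kscr_d$ is a closed subset of a product of compact sets, and is compact.

The Schauder--Tychonoff theorem gives a fixed point of $\Tcal$ in $\Kscr_d$, and Lemma~\ref{lem_T} turns it into a solution. The last assertion follows from the same lemma, with $c=c_\pi$.
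\end{proof}

\subsection{The special case of marginal extension}

For the bank of delays we have $x(t+1)=(y(t-p),\dots,y(t))$ and $v(t)=y(t)$. Theorem~\ref{thm_exist} then takes the following form.

\begin{cor}
Let $\mu$ be a density on $(\Rbb^m)^{p+1}$ under which the first $p$ blocks and the last $p$ blocks have the same law. For every regular prior $P$, there is a causal stationary solution of a model (\ref{narma}), with $f$ increasing triangular in $e(t)$, such that $e\sim P$ and $(y(t-p),\dots,y(t))\sim\mu$.
\end{cor}

For instance, let $w$ be i.i.d.\ with a density, and let $N_0,\dots,N_q$ be $m\times m$ matrices with $\det N_0\neq0$. The corresponding moving average has a conditional density given $w^-$, hence also given its own past, so it is regular. Thus $\mu$ is matched by a nonlinear ARMA model
\[
c\big(y(t-p),\dots,y(t)\big)=\sum_{k=0}^qN_k\,w(t-k)
\]
whose right-hand side is fixed in advance. In particular, all the moments that $\mu$ possesses, of every order, are matched at once.

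The corollary can also be read in the opposite direction, by taking $\mu$ uniform on a unit cube. For each $p$, every regular process is a monotone nonlinear moving average of order $p$ of a stationary sequence in which any $p+1$ consecutive terms are independent and uniform.

\subsection{The special case of Gaussian data}

Restricting $\Tcal$ to Gaussian laws gives another proof of the theorem of Zhu and Baggio for real data.

\begin{prop}[cf.~{\cite[Thm.~1]{ZB-19}}]
Let $\mu$ be a feasible zero-mean Gaussian law with covariance $\Sigma>0$. Let $P$ be zero-mean Gaussian with a bounded and coercive spectral density $\Psi$. Then Problem~\ref{problem} has a solution with $c(x)=Cx$. The function $W=zCG$ is minimum phase, and the input spectrum $W^{-1}\Psi W^{-*}$ yields the state covariance $\Sigma$.
\end{prop}
\begin{proof}
Let $\Sigma_\nu$ be the covariance of $\nu$. Let $\Bscr$ be the set of $d$-vectors $\hat s$ with entries in the closed linear span of $e^-$ and with $\E\{\hat s\hat s^*\}\leq\Sigma_\nu$. It is convex and weakly compact. Adding to $\hat s$ an independent Gaussian vector with covariance $\Sigma_\nu-\E\{\hat s\hat s^*\}$ gives an admissible Gaussian pair $(s,e)$. For this pair, $f_\pi$ has the form (\ref{linear}), where $K$ and $L$ are continuous functions of the matrix $\E\{e(0)\hat s^*\}$. So $\Tcal$ replaces $\hat s$ by
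\[
(F+HK)\hat s+HLe(0),
\]
shifted back by one step. This is a weakly continuous map of $\Bscr$ into itself. It has a fixed point, and Lemma~\ref{lem_T} gives a linear solution.

Suppose that $w^*(F+HK)=\lambda w^*$ with $w\neq0$ and $|\lambda|\geq1$. Then $b^*:=w^*HL\neq0$ by reachability, and
\[
w^*s(N)=\lambda^Nw^*s(0)+\sum_{j=0}^{N-1}\lambda^{N-1-j}\,b^*e(j).
\]
If $\Psi\geq\delta I$ with $\delta>0$, then by (iii) the conditional variance of $w^*s(N)$ given $(s(0),e^-)$ is at least $\delta|b|^2N$. This contradicts stationarity, so $F+HK$ is Schur stable. Its eigenvalues include all the nonzero poles of $W^{-1}$. Hence $W^{-1}$ is stable and $y=W^{-1}e$, which proves the remaining claims.
\end{proof}

\section{Stability and uniqueness}\label{SecStable}

\subsection{Stability of the filter}

A stable linear filter produces the right statistics whatever its initial state. To obtain the same conclusion here, we need an analogue of coercivity. Call a law on a Euclidean space \emph{full} if it is equivalent to Lebesgue measure. Call $P$ \emph{strongly regular} if, for every $l$, the conditional law of $(e(0),\dots,e(l-1))$ given all the other $e(t)$ is almost surely full.

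A Gaussian prior with a bounded spectral density $\Psi\geq\delta I$, $\delta>0$, is strongly regular, because these conditional covariances are at least $\delta I$. It is also ergodic. The next result is in the spirit of the criteria in \cite{Hairer}, but it requires no continuity of the filter.

\begin{thm}\label{thm_stable}
Let $\mu$ be feasible and full, and let $P$ be strongly regular and ergodic. Then every solution of Problem~\ref{problem} is ergodic. Moreover, its filter can be modified on a null set of values of $s$ so that the following holds. For every $s(0)\in\Rbb^d$ and every real Borel function $\varphi\in L^1(\mu)$, the recursion in (i) driven by $e\sim P$ satisfies
\[
\frac1N\sum_{t=1}^N\varphi(x(t))\to\int\varphi\,d\mu\quad\text{almost surely.}
\]
\end{thm}
\begin{proof}
Let $\pi$ be the fixed point associated with the solution. For a.e.\ $s$, the laws $\pi^1_s$ and $\mu_s$ are full, and $f(s,\cdot)$ carries the first to the second. It then carries every full law to a full law. For the remaining $s$, replace $f(s,\cdot)$ by the identity.

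Fix $s(0)$. If $e(0),\dots,e(d-1)$ were independent standard Gaussian vectors, each $v(t)$ with $t<d$ would have a full conditional law given the preceding ones. Then $(v(0),\dots,v(d-1))$ would have a full law, and so would $s(d)$, by reachability. Equivalent measures have equivalent images, so $s(d)$ has a full law whenever the block $(e(0),\dots,e(d-1))$ does.

In the stationary solution, let $\mathcal G$ be the $\sigma$-field generated by $x_{\leq0}$ and $e^-$. By (iii), the conditional law of this block given $(\mathcal G,e_{\geq d})$ is its conditional law given $(e^-,e_{\geq d})$, which is full. Therefore
\begin{equation}\label{full}
\text{the law of $s(d)$ given $(\mathcal G,e_{\geq d})$ is a.s.\ full.}
\end{equation}

Let $\chi$ be the indicator of a set invariant under the map $\tau$ in (\ref{tau}). The variable $Z:=\chi(s(d),e_{\geq d})$ is shift invariant. Approximating it by functions of finitely many coordinates and shifting these into the past, we see that it is almost surely $\mathcal G$-measurable. By (\ref{full}), $\chi(\cdot,e_{\geq d})$ is then constant a.e., for almost every $e_{\geq d}$. So $Z$ is an invariant function of $e$ alone, and it is constant because $P$ is ergodic. Thus $\tau$ is ergodic for $\pi$, and the solution is ergodic.

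By (\ref{full}), $\pi$ is equivalent to the product of Lebesgue measure and the law of $e^+$. The same argument shows that, for a deterministic $s(0)$, the law of $(s(d),e_{\geq d})$ is equivalent to this product as well. Birkhoff's theorem for $(\tau,\pi)$ now gives the stated limit.
\end{proof}

\subsection{Uniqueness and an iterative algorithm}

Suppose that $P$ is a Markov chain with transition density $k(\cdot\,|\,a)$. In the definition of $\Tcal$, the conditional density of $e(1)$ given $x=(s,v)$ is then $k(\cdot\,|\,c_\pi(x))$. Hence $\Tcal\pi$ is determined by $c_\pi$, and the maps $c_j:=c_{\Tcal^j\pi}$ obey
\begin{equation}\label{iteration}
\begin{split}
r_{j,s}&:=\int k(\cdot\,|\,c_j(x))\,\mu(dx\,|\,A_1x=s),\\
c_{j+1}(s,\cdot)&\phantom{:}=T_{\mu_s,\,r_{j,s}}.
\end{split}
\end{equation}
One may start from an independent pair, for which $c_0(s,\cdot)$ carries $\mu_s$ to the law of $e(0)$.

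For densities on $\Rbb$, let $d_W$ denote the $L^1$ distance between their quantile functions. This is the Wasserstein distance of order one, and it is jointly convex. Condition (a) below is the familiar contraction condition for Markov chains, cf.~\cite{Ollivier}.

\begin{thm}\label{thm_unique}
Let $\mu$ be a feasible density, and let $P$ be a stationary Markov chain with transition density $k$. Assume one of the following.
\begin{enumerate}[(a)]
\item $m=1$, $\E|e(0)|<\infty$, and there is $\gamma<1$ such that
\[
d_W\big(k(\cdot\,|\,a),k(\cdot\,|\,a')\big)\leq\gamma|a-a'|\quad\text{for all }a,a'.
\]
\item The chain takes values in $[0,1]^m$, where $m$ is arbitrary, and on this cube $k$ is $\frac15$-Lipschitz in each of its two arguments for the maximum norm.
\end{enumerate}
Then the law of $(x,e)$ in Problem~\ref{problem} is unique, and $c$ is unique $\mu$-a.e. For every initial $\pi\in\Kscr$, the iteration (\ref{iteration}) satisfies $\|c_j-c\|_{L^1(\mu)}\leq2\gamma^j\,\E|e(0)|$ in case (a), and $\|c_j-c\|_{L^\infty(\mu)}\leq(3/5)^j$ in case (b).
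\end{thm}
\begin{proof}
Consider two orbits of (\ref{iteration}), and mark the second with tildes. In case (a), $c_{j+1}(s,\cdot)$ is the distribution function of $\mu_s$ followed by the quantile function of $r_{j,s}$. Using the convexity of $d_W$ and the fact that $A_1x\sim\nu$ under $\mu$, we get
\begin{align*}
\|c_{j+1}-\tilde c_{j+1}\|_{L^1(\mu)}&=\int d_W(r_{j,s},\tilde r_{j,s})\,\nu(ds)\\
&\leq\gamma\,\|c_j-\tilde c_j\|_{L^1(\mu)}.
\end{align*}

In case (b), use the maximum norm and put $\Delta:=\|c_j-\tilde c_j\|_{L^\infty(\mu)}$. For $\nu$-a.e.\ $s$, the densities $r_{j,s}$ and $\tilde r_{j,s}$ differ pointwise by at most $\Delta/5$. They are $\frac15$-Lipschitz with mean one, so their values lie in $[\frac45,\frac65]$. Let $b:=c_{j+1}(s,v)$ and $\tilde b:=\tilde c_{j+1}(s,v)$. Then $b_i$ and $\tilde b_i$ are quantiles, at the same level, of the normalizations of
\[
\rho(u):=\int r_{j,s}(b_1,\dots,b_{i-1},u,b')\,db'
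\]
and of the analogous function $\tilde\rho$. We have $|\rho-\tilde\rho|\leq\eta:=(\Delta+|b-\tilde b|)/5$. After normalization, the two distribution functions differ by at most $\|\rho-\tilde\rho\|/\|\rho\|\leq\frac54\eta$, and the two densities are at least $\frac23$. Hence
\[
|b_i-\tilde b_i|\leq\tfrac32\cdot\tfrac54\,\eta=\tfrac38\big(\Delta+|b-\tilde b|\big)
\]
for every $i$, which gives $|b-\tilde b|\leq\frac35\Delta$.

The initial distance is at most $2\,\E|e(0)|$ in case (a) and at most one in case (b). A fixed point exists by Theorem~\ref{thm_exist}, and taking it as the second orbit gives the stated rates. Two fixed points must have the same $c$. They then coincide, because $c_\pi$ determines $\Tcal\pi$.
\end{proof}

Case (a) includes every stable scalar AR(1) prior with integrable innovations that have a density.

Uniqueness can fail for every $\gamma>1$, even though $m=1$. To see this, choose $\ell$ with $\gamma\ell=\ell+\frac12$, and let
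\[
e(t+1)=-\gamma\,\sat_\ell(e(t))+w(t),
\]
with $w$ i.i.d.\ and uniform on $[-\frac12,\frac12]$. This chain satisfies the inequality in (a). It has a stationary version that alternates between independent uniform variables on $[\ell,\ell+1]$ and on $[-\ell-1,-\ell]$. In (\ref{narma}) take $p=1$, and let $\mu$ be the law of $(e(0),e(1))$. One solution is $y=e$. Another is $y(t)=e(t)-(2\ell+1)\,\sign\,e(t)$, which has the same law as $e$ and corresponds to the filter $f(s,a)=a-(2\ell+1)\,\sign\,s$.

\section{A state law that cannot be matched}\label{SecSingular}

For an i.i.d.\ prior with a density, Rosenblatt's construction solves Problem~\ref{problem} for every feasible $\mu$. One might expect Theorem~\ref{thm_exist} to extend at least to laws whose successive conditional distribution functions are continuous. We show that it does not. The obstruction is the one found in Tsirelson's equation \cite{Yor}, and our way of forcing it is inspired by games without measurable equilibria \cite{Levy,Hellman}.

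\begin{thm}\label{thm_singular}
For a reachable filter bank with $m=2$ and $n=3$, there are a regular Markov prior and a feasible law $\mu$ for which Problem~\ref{problem} has no solution. Under $\mu$, each coordinate has an atomless conditional law given the preceding ones.
\end{thm}
\begin{proof}
Take the bank $x(t+1)=(y_2(t-1),y_1(t),y_2(t))$, so that $s(t+1)=v_2(t)$.

\emph{The prior.} Let $\zeta$ be the stationary Markov chain on $\{0,1,2\}$ with the following transitions. From any state it moves to $1$ with probability $\frac14$. Otherwise it moves to $2$ if the current state is $1$, and to $0$ if not. Its marginal is $(\frac9{16},\frac4{16},\frac3{16})$. Put $e(t):=(\zeta(t)+w_1(t),w_2(t))$, where the $w_i(t)$ are i.i.d., uniform on $(0,1)$, and independent of $\zeta$. This is a regular Markov prior.

\emph{The datum.} Through a Borel isomorphism, regard the real coordinates $s$ and $v_2$ as points of $\{-1,1\}\times(0,1)^{\Nbb}$. Let $s=(\beta,\omega)$, where $\beta$ is a fair sign and $\omega$ is an independent sequence of i.i.d.\ uniform variables. Let $v_1$ and $u$ be two further independent uniform variables on $(0,1)$. Define
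\[
\varepsilon:=\sign(u-\tfrac12),\qquad
\sigma:=\begin{cases}1&\text{if }16v_1-\beta\varepsilon\in[3,11],\\-1&\text{otherwise,}\end{cases}
\]
and $v_2:=(\varepsilon\beta\sigma,(u,\omega))$. Let $\mu$ be the law of $(s,v_1,v_2)$. Given $(\beta,\omega,u)$, the sign $\sigma$ is fair. Hence $v_2$ has the same law as $s$, and $\mu$ is feasible. Its successive conditional laws are atomless.

Suppose that a solution exists. We attach a time argument to the variables above, so that $\omega(t)=(u(t-1),u(t-2),\dots)$.

\emph{Step 1: $u$ is independent of $\zeta$.} The map $f_1(s,\cdot)$ is nondecreasing and carries the conditional density of $e_1(t)$ given $s(t)=s$ to the uniform law. So $v_1(t)$ is the conditional distribution function evaluated at $e_1(t)$. In particular, $(s(t),e_1(t))$ and $(s(t),v_1(t))$ determine each other almost surely.

Let $\mathcal H_t$ be generated by $x_{\leq t}$, $e_{<t}$, and the whole sequence $e_1$. By (iii), $e_2(t)$ is independent of $\mathcal H_t$. Since $u(t)$ is a function of $(s(t),e(t))$, its conditional law given $\mathcal H_t$ depends only on $(s(t),e_1(t))$. It therefore equals the conditional law given $(s(t),v_1(t))$, which is uniform. As $u_{<t}$ is $\mathcal H_t$-measurable, the sequence $u$ is i.i.d.\ and independent of $e_1$, hence of $\zeta$.

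\emph{Step 2: a scalar recursion.} Put
\[
\alpha(t):=-16\,\E\{\beta(t)\,\mathbf 1_{\{\zeta(t)=2\}}\,|\,\omega(t)\}.
\]
By Step 1, $\Pbb\{\zeta(t)=2\,|\,\omega(t)\}=\frac3{16}$, so $|\alpha(t)|\leq3$. By (iii), $\Pbb\{\zeta(t)=1\,|\,s(t)\}=\frac14$. The sign $\beta(t)$ is fair and independent of $\omega(t)$. Omitting the argument $t$, we find that the conditional law of $\zeta$ given $s$ is
\[
\tfrac1{16}\,(9+\beta\alpha,\ 4,\ 3-\beta\alpha).
\]
Thus, almost surely, $\zeta=1$ exactly when $16v_1\in[9+\beta\alpha,13+\beta\alpha]$. This interval lies in $[6,16]$, where the only sign change of $\sigma$ is at $11+\beta\varepsilon$. Integrating over $v_1$ gives
\[
16\,\E\{\varepsilon\beta\sigma\,\mathbf 1_{\{\zeta=1\}}\,|\,\beta,\omega,u\}=2\,\sat_2(1-\varepsilon\alpha).
\]
By (iii), the conditional probability of $\zeta(t+1)=2$ given $(x_{\leq t+1},e_{\leq t})$ is $\frac34\mathbf 1_{\{\zeta(t)=1\}}$. Also $\beta(t+1)=\varepsilon(t)\beta(t)\sigma(t)$. It follows that
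\begin{equation}\label{alpha}
\alpha(t+1)=\tfrac32\,\sat_2\big(\varepsilon(t)\alpha(t)-1\big).
\end{equation}

\emph{Step 3: contradiction.} By (\ref{alpha}), $\alpha$ is a stationary Markov chain on $[-3,3]$. The set $\{-3,3\}$ is absorbing, and on it $\alpha(t+1)=\varepsilon(t)\alpha(t)$. When $\varepsilon(t)=1$, the distance $3-\alpha$ is multiplied by $\frac32$, up to the maximum value $6$. So the absorbing set is reached with positive probability from every point. By stationarity, the probability of entering it from outside is zero. Hence $|\alpha(t)|=3$ almost surely.

For every $N$ we now have
\[
\alpha(0)=\varepsilon(-1)\cdots\varepsilon(-N-1)\,\alpha(-N-1).
\]
The fair sign $\varepsilon(-N-1)$ is independent of the pair formed by $\alpha(-N-1)$ and $(u(-1),\dots,u(-N))$. Therefore $\E\{\alpha(0)\,|\,u(-1),\dots,u(-N)\}=0$. But $\alpha(0)$ is a function of $\omega(0)$, so martingale convergence gives $\alpha(0)=0$. This contradicts $|\alpha(0)|=3$.
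\end{proof}

\section{Concluding remarks}

The freedom to prescribe the prior, established for covariances in \cite{ZB-19}, extends to distributions: every feasible state density can be realized with every regular prior by a monotone filter whose memory is the state of the bank.

Several questions remain open. We do not know whether regularity of the prior can be weakened to atomless conditional laws. The filter in Theorem~\ref{thm_exist} is only Borel, and it would be useful to know when it inherits smoothness from the data. Theorem~\ref{thm_stable} concerns time averages, and it does not say when trajectories driven by the same noise approach each other. Finally, Theorem~\ref{thm_unique} covers only two classes of Markov priors. Uniqueness for moving-average priors, and convergence of the iterates of $\Tcal$ in that case, are not settled here even for one channel.

\begin{thebibliography}{99}

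\bibitem{Kalman}
R.~E. Kalman, ``Realization of covariance sequences,'' in \emph{Toeplitz Centennial}. Birkh\"auser, 1982, pp. 331--342.

\bibitem{Gthesis}
T.~T. Georgiou, ``Partial realization of covariance sequences,'' Ph.D. dissertation, University of Florida, 1983.

\bibitem{BLGM-95}
C.~I. Byrnes, A.~Lindquist, S.~V. Gusev, and A.~S. Matveev, ``A complete parameterization of all positive rational extensions of a covariance sequence,'' \emph{IEEE Trans. Autom. Control}, vol.~40, no.~11, pp. 1841--1857, 1995.

\bibitem{BGL-00}
C.~I. Byrnes, T.~T. Georgiou, and A.~Lindquist, ``A new approach to spectral estimation: A tunable high-resolution spectral estimator,'' \emph{IEEE Trans. Signal Process.}, vol.~48, no.~11, pp. 3189--3205, 2000.

\bibitem{GL-03}
T.~T. Georgiou and A.~Lindquist, ``Kullback--Leibler approximation of spectral density functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~11, pp. 2910--2917, 2003.

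\bibitem{FPZ-10}
A.~Ferrante, M.~Pavon, and M.~Zorzi, ``Application of a global inverse function theorem of Byrnes and Lindquist to a multivariable moment problem with complexity constraint,'' in \emph{Three Decades of Progress in Control Sciences}. Springer, 2010, pp. 153--167.

\bibitem{ZB-19}
B.~Zhu and G.~Baggio, ``On the existence of a solution to a spectral estimation problem \emph{\`a la} Byrnes-Georgiou-Lindquist,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~2, pp. 820--825, 2019.

\bibitem{Zhu-18}
B.~Zhu, ``On a parametric spectral estimation problem,'' in \emph{18th IFAC Symposium on System Identification}, 2018, arXiv:1712.07970.

\bibitem{Zhu-20}
B.~Zhu, ``On the well-posedness of a parametric spectral estimation problem and its numerical solution,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~3, pp. 1089--1099, 2020.

\bibitem{Rosenblatt}
M.~Rosenblatt, ``Remarks on a multivariate transformation,'' \emph{Ann. Math. Statist.}, vol.~23, no.~3, pp. 470--472, 1952.

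\bibitem{Kieffer}
J.~C. Kieffer, ``On coding a stationary process to achieve a given marginal distribution,'' \emph{Ann. Probab.}, vol.~8, no.~1, pp. 131--141, 1980.

\bibitem{AP-89}
S.~Alpern and V.~S. Prasad, ``Coding a stationary process to one with prescribed marginals,'' \emph{Ann. Probab.}, vol.~17, no.~4, pp. 1658--1663, 1989.

\bibitem{BM-22}
M.~Bladt and A.~J. McNeil, ``Time series with infinite-order partial copula dependence,'' \emph{Dependence Modeling}, vol.~10, 2022.

\bibitem{Joe}
H.~Joe, \emph{Dependence Modeling with Copulas}. CRC Press, 2014.

\bibitem{PJ-26}
S.~Pappert and H.~Joe, ``Copula-based time series for non-Gaussian and non-Markovian stationary processes,'' arXiv:2604.01500, 2026.

\bibitem{Pappert}
S.~Pappert, ``Moving aggregate modified autoregressive copula-based time series models (MAGMAR-copulas),'' arXiv:2402.01491, 2024.

\bibitem{LSZ-20}
D.~Lacker, M.~Shkolnikov, and J.~Zhang, ``Inverting the Markovian projection, with an application to local stochastic volatility models,'' \emph{Ann. Probab.}, vol.~48, no.~5, pp. 2189--2211, 2020.

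\bibitem{Georgiou-02}
T.~T. Georgiou, ``The structure of state covariances and its relation to the power spectrum of the input,'' \emph{IEEE Trans. Autom. Control}, vol.~47, no.~7, pp. 1056--1066, 2002.

\bibitem{Hairer}
M.~Hairer, ``Ergodic properties of a class of non-Markovian processes,'' arXiv:0708.3338, 2007.

\bibitem{BKM-05}
V.~I. Bogachev, A.~V. Kolesnikov, and K.~V. Medvedev, ``Triangular transformations of measures,'' \emph{Sb. Math.}, vol.~196, no.~3, pp. 309--335, 2005.

\bibitem{HH-10}
H.~Hanche-Olsen and H.~Holden, ``The Kolmogorov--Riesz compactness theorem,'' \emph{Expo. Math.}, vol.~28, no.~4, pp. 385--394, 2010.

\bibitem{Rudin}
W.~Rudin, \emph{Functional Analysis}, 2nd~ed. McGraw-Hill, 1991.

\bibitem{Ollivier}
Y.~Ollivier, ``Ricci curvature of Markov chains on metric spaces,'' \emph{J. Funct. Anal.}, vol.~256, no.~3, pp. 810--864, 2009.

\bibitem{Yor}
M.~Yor, ``Tsirel'son's equation in discrete time,'' \emph{Probab. Theory Related Fields}, vol.~91, pp. 135--152, 1992.

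\bibitem{Levy}
Y.~Levy, ``Discounted stochastic games with no stationary Nash equilibrium: Two examples,'' \emph{Econometrica}, vol.~81, no.~5, pp. 1973--2007, 2013.

\bibitem{Hellman}
Z.~Hellman, ``A game with no Bayesian approximate equilibria,'' \emph{J. Econom. Theory}, vol.~153, pp. 138--151, 2014.

\end{thebibliography}

\end{document}
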